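\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\ed}{\textnormal{d}_1}
\newcommand{\tr}{\textnormal{tr}}
\newcommand{\aut}{\textnormal{aut}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Optimal couplings between sparse kernels and block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many blocks a stochastic block model needs if it is to be coupled, with $\epsilon n$ expected edge edits, to the sparse random graph generated by an arbitrary bounded kernel. The answer is $\epsilon^{-1/2+o(1)}$. This many blocks suffice for every bounded measurable kernel, with no smoothness assumption, and there is a single kernel which needs this many as $\epsilon \to 0$. For dense graphs and the cut distance the corresponding number is $2^{\Theta(1/\epsilon^2)}$. The upper bound combines Monge--Kantorovich duality with a walk that removes blocks while moving the law of the graph only at second order. The lower bound uses small tree components to force the blocks to fill out a hypercube.
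\end{abstract}

\section{Introduction}
Much of dense graph limit theory rests on the fact that a graphon can be replaced by a step function. By the weak regularity lemma \cite{FK99}, $2^{O(1/\epsilon^2)}$ steps give accuracy $\epsilon$ in the cut distance, and by \cite{CF12} this is best possible. Here we consider the same problem for random graphs with $\Theta(n)$ edges.

By a \emph{kernel} we mean a bounded, symmetric, measurable function $\kappa:[0,1]^2\to[0,\infty)$. The random graph $G(n,\kappa)$ gives its vertices independent uniform types $x_1,\ldots,x_n$, and then joins each pair $ij$ independently with probability $\min(1,\kappa(x_i,x_j)/n)$. We call $\kappa$ a \emph{$q$-block model} if it is a step function for a partition of $[0,1]$ into at most $q$ measurable sets. Approximation by block models is a standard tool in the study of $G(n,\kappa)$ \cite{BJR07}. However, this approximation takes place in $L^1$, where no number of blocks works for all kernels with values in $[0,1]$. Certain statistics, such as the numbers of small components, are also known to be continuous in the cut distance between kernels \cite{BJR10}, which brings the regularity lemma and its exponential bound back into play.

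A way to compare two sparse models as a whole was proposed by Bollob\'as and Riordan \cite{BR11}. For graphs on the same $n$ vertices, let $\ed(G,H)=\min_{G'\cong G}|E(G')\triangle E(H)|$ be the edit distance, and put
\[ \D(\kappa,\kappa')=\limsup_{n\to\infty}\ \frac1n\,\min_\mu \E_\mu\left[\ed(G,H)\right], \]
where $\mu$ runs over couplings of $G\sim G(n,\kappa)$ and $H\sim G(n,\kappa')$. In their terminology, $\kappa$ and $\kappa'$ are \emph{essentially equivalent} when $\D(\kappa,\kappa')=0$.

This distance can be far smaller than the kernels suggest. Take two equal blocks, with value $c+\delta$ inside the blocks and $c-\delta$ between them, where $0\le\delta\le c$. Hirst \cite{Hir19}, building on the contiguity theorem of \cite{MNS15}, proved that for $\delta<\sqrt c$ this model can be coupled to $G(n,c/n)$ with $O(\sqrt n)$ expected edits. So one block can do the work of two. It is natural to ask how far this goes: how many blocks can do the work of an arbitrary kernel, up to $\epsilon n$ edits? We know of no earlier treatment of this question. Our main result is the following bound.

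\begin{thm}\label{thm:ub}
For all $b,\xi>0$ there is a constant $C$ with the following property. For every kernel $\kappa\le b$ and every $q\ge1$ there is a $q$-block model $\kappa'\le 2b$ such that
\[ \D(\kappa,\kappa')\le C q^{-2+\xi}. \]
\end{thm}

The exponent $2$ is optimal, even for one fixed kernel and with no bound on the entries of the block model.

\begin{thm}\label{thm:lb}
For every $b>0$ there are a kernel $\kappa\le b$ and a constant $C$ such that, for every $q\ge3$ and every $q$-block model $\kappa'$,
\[ \D(\kappa,\kappa')\ge q^{-2}\exp\left(-C(\log\log q)^2\right). \]
\end{thm}

Thus the worst-case number of blocks is $\epsilon^{-1/2+o(1)}$. One block model of this size reproduces, to within $\epsilon n+o(n)$, the expected minimum bisection, maximum cut and independence number of $G(n,\kappa)$, along with every other parameter that an edit changes by at most one. For comparison, even the smooth kernel $x+y$ needs $\Omega(1/\epsilon)$ blocks for accuracy $\epsilon$ in $L^1$.

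Besides \cite{BR11,Hir19}, transport distances between random graph models have been studied for dense exponential random graphs, whose distance to an Erd\H{o}s--R\'enyi graph is estimated in \cite{RR19,Win26}. The closest analogue of our question is the approximation of mixture distributions by finite mixtures, which is done by matching moments \cite{GV01,PW20}. There the law of an observation is linear in the mixing measure. For graphs it is not, since changing the types of the vertices also changes the types of their neighbours. Two of our techniques are adapted from elsewhere. Walking in a subspace cut out by linear constraints comes from discrepancy theory \cite{BF81,LM15}, and we control the walk by a potential function in the manner of \cite{LRR17}. Forcing structure through vanishing integrals of squares comes from the theory of finitely forcible graphons \cite{LS11}.

\section{Preliminaries}
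\subsection{Optimal transport}
As in \cite{Hir19}, we work with couplings through their dual description (see \cite{San15}).

\begin{prop}[Monge--Kantorovich duality]\label{prop:dual}
For two laws $P$ and $Q$ on $n$-vertex graphs,
\[ \min_\mu\E_\mu\left[\ed(G,H)\right]=\sup_f\left|\E_Pf-\E_Qf\right|, \]
where $\mu$ runs over their couplings and $f$ over functions which are $1$-Lipschitz for $\ed$.
\end{prop}

In particular $\D$ satisfies the triangle inequality. We need only two explicit couplings. Using the same types in both graphs gives
\begin{equation}\label{eq:l1}
\D(\kappa,\kappa')\le\tfrac12\|\kappa-\kappa'\|_1 .
\end{equation}
If two block models have the same matrix, with entries at most $d$, and their block weights are at total variation distance $\theta$, then coupling the type of each vertex optimally gives
\begin{equation}\label{eq:tv}
\D(\kappa,\kappa')\le d\theta .
\end{equation}

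For the lower bound our test functions count components. Let $\kappa$ be a kernel on a probability space with measure $w$, and let $\lambda(x)=\int\kappa(x,y)\,dw(y)$. We call $u=e^{-\lambda}w$ the \emph{tilted measure}, and for a tree $F$ we write
\[ t(F,\kappa)=\int\prod_{ij\in E(F)}\kappa(x_i,x_j)\prod_{i\in V(F)}du(x_i). \]

\begin{prop}\label{prop:trees}
If $F$ is a tree with $j$ vertices, then $|t(F,\kappa)-t(F,\kappa')|\le 2\,j!\,\D(\kappa,\kappa')$.
\end{prop}

\begin{proof}
Given the types $x_1,\ldots,x_j$ of $j$ fixed vertices, the probability that none of them has a neighbour among the other $n-j$ tends to $\prod_i e^{-\lambda(x_i)}$. By dominated convergence, the expected number of components isomorphic to $F$ is therefore $n\,t(F,\kappa)/\aut(F)+o(n)$, as in \cite{BJR07}. One edit changes this number of components by at most $2$, and $\aut(F)\le j!$.
\end{proof}

\subsection{Stochastic block models}
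For the upper bound, fix $d=2b$. A \emph{finite model} $(w,p)$ consists of a probability measure $w$ on a finite set $S$ of types and a symmetric matrix $p:S^2\to[0,1]$. It stands for the block model with weights $w$ and matrix $dp$. For $n\ge d$ we can sample it by thinning. First draw $G_0\sim G(n,d/n)$ and, independently, types with law $w$. Then keep each edge $uv$ of $G_0$ with probability $p(x_u,x_v)$.

Set $p^+=p$ and $p^-=1-p$, and let $T^\pm\psi(x)=\int p^\pm(x,y)\psi(y)\,dw(y)$. A \emph{message of height $0$} is any function $\psi:S\to[0,1]$, and its \emph{size} is $|\psi|=0$. A \emph{message of height $r+1$} is a product
\[ \psi=\prod_{i=1}^j T^{\omega_i}\psi_i,\qquad\text{with size }\ |\psi|=\sum_{i=1}^j(1+|\psi_i|), \]
where $j\ge0$, the $\omega_i$ are signs, and the $\psi_i$ are messages of height $r$. When $G_0$ is a tree around a vertex, the likelihood of a pattern of kept and discarded edges on that tree, as a function of the type of the root, is a message. All messages take values in $[0,1]$. Hence a message of height $r+1$ is also a message of height $r$, of no greater size.

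\section{Proofs}
The plan for Theorem \ref{thm:ub} is to start from a block model with a very large number $N$ of types, and to deform it until a quarter of the types have negligible weight. We first show that messages of large constant height lie very close to a space $V$ whose dimension is a small power of $N$. We then show that a deformation orthogonal to $V$ has essentially no cost at first order, and that its second-order cost is the square of its effect on $T^+|_V$. Finally we find a deformation which changes the weights at rate about $1$ but changes $T^+|_V$ only at rate about $1/N$. A quarter of the types can then be removed for about $N^{-2}$, and we repeat.

\begin{lem}\label{lem:dim}
For every $\beta>0$ there are constants $r\ge1$ and $A\ge1$ such that the following holds for every finite model and every integer $m\ge1$. There is a space $V\subseteq\R^S$ of dimension at most $m$, containing the constants, such that every message $\psi$ of height $r$ is within $A^{|\psi|+1}m^{-\beta}$ of $V$ in the supremum norm.
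\end{lem}

\begin{proof}
For a map $F$ from $S$ to a Hilbert space, let
\[ \rho_j(F)=\min_{\dim W<j}\ \max_{x\in S}\ \textnormal{dist}(F(x),W), \]
the minimum being over linear subspaces. Say that $F$ has \emph{order} $\alpha$ if $\rho_j(F)\le Cj^{-\alpha}$ for all $j\ge1$. Throughout this proof, constants may depend on $r$ but not on the model.

We construct for each $r\ge1$ a map $F_r$ of order $(r-1)/4$ such that every message $\psi$ of height $r$ has the form $\langle\zeta,F_r(\cdot)\rangle$ with $\|\zeta\|\le A_r^{|\psi|}$. This suffices. Indeed, take $r\ge4\beta+1$, let $W$ attain $\rho_m(F_r)$, and let $V$ be spanned by the constants and the functions $\langle\zeta,F_r(\cdot)\rangle$ with $\zeta\in W$. Replacing $\zeta$ by its projection to $W$ changes $\langle\zeta,F_r(x)\rangle$ by at most $\|\zeta\|\rho_m(F_r)$.

Start with $K_0(x)=p^+(x,\cdot)\oplus p^-(x,\cdot)\in L^2(w)\oplus L^2(w)$, and define
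\[ F_{r+1}=\bigoplus_{j\ge0}(\lambda_rK_r)^{\otimes j}\quad(r\ge0),\qquad K_r=T^+F_r\oplus T^-F_r\quad(r\ge1), \]
with constants $\lambda_r>0$ to be chosen. Each factor $T^{\omega_i}\psi_i$ of a message of height $r+1$ equals $\langle\zeta_i,K_r(\cdot)\rangle$ with $\|\zeta_i\|\le A_r^{|\psi_i|}$, where $A_0=1$. Their product is represented by $\lambda_r^{-j}\zeta_1\otimes\cdots\otimes\zeta_j$, so we may take $A_{r+1}=\max(A_r,1/\lambda_r)$. Since $\|K_0(x)\|\le1$, the choice $\lambda_0=1/2$ gives $F_1$ order $0$. It remains to show that if $F_r$ has order $\alpha$, then $F_{r+1}$ has order $\alpha+1/4$.

First, integration gains $1/2$. Let $W$ attain $\rho_j(F_r)$, and let $R(y)$ be the component of $F_r(y)$ orthogonal to $W$. The operator $\phi\mapsto\int\phi R\,dw$ on $L^2(w)$ has Hilbert--Schmidt norm at most $\rho_j(F_r)$. It is therefore within $j^{-1/2}\rho_j(F_r)$, in operator norm, of an operator of rank less than $j$. Applying it to $\phi=p^\pm(x,\cdot)$ gives
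\[ \rho_{4j}(K_r)\le\sqrt2\,j^{-1/2}\rho_j(F_r). \]
As also $\rho_1(K_r)\le2\rho_1(F_r)$, the map $K_r$ has order $\alpha'=\alpha+1/2$.

Second, taking products loses at most $1/4$. Fix an integer $L$ so large that
\[ 2L^{-\alpha'}\le(4L)^{-(\alpha'-1/4)}\le1/2. \]
Take differences of the successive best approximations to $K_r$ in dimensions less than $1,L,L^2,\ldots$. If $\lambda_r$ is a small enough constant, this gives $\lambda_rK_r=\sum_{l\ge1}K^{(l)}$, where $K^{(l)}$ takes values in a space of dimension at most $(2L)^l$ and $\|K^{(l)}(x)\|\le L^{-\alpha'l}$. Now $F_{r+1}$ is the sum of $K^{(l_1)}\otimes\cdots\otimes K^{(l_j)}$ over all finite sequences of positive integers, including the empty one. At most $2^i$ sequences have sum $i$. For any $s\ge0$, the terms with sum at most $s$ thus lie in a space of dimension less than $(4L)^{s+1}$, and the others have total norm at most
\[ \sum_{i>s}(2L^{-\alpha'})^i\le(4L)^{-s(\alpha'-1/4)}. \]
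The case $s=0$ also shows $\rho_1(F_{r+1})\le2$. So $F_{r+1}$ has order $\alpha'-1/4$.
\end{proof}

We next describe the deformations. Given $g:S\to\R$ with $\int g\,dw=0$ and a symmetric $h:S^2\to\R$, let
\begin{equation}\label{eq:path}
w_t=(1+tg)w,\qquad p_t(x,y)=p(x,y)\frac{1+th(x,y)}{(1+tg(x))(1+tg(y))}.
\end{equation}
This path is chosen so that both the vertex measure $w_t$ and the edge measure $p_t\,w_t\otimes w_t$ are linear in $t$. The derivative of $T^+$ at $t=0$ is the operator
\[ \Delta\psi(x)=\int p(x,y)\big(h(x,y)-g(x)\big)\psi(y)\,dw(y). \]
We say that $(g,h)$ is \emph{orthogonal to $V$} if, for all $\phi,\phi'\in V$,
\[ \int g\phi\,dw=0\qquad\text{and}\qquad\iint h(x,y)p(x,y)\phi(x)\phi'(y)\,dw(x)\,dw(y)=0. \]

\begin{lem}\label{lem:cost}
Let $r\ge1$. Suppose that $V$ contains the constants, and that every message $\psi$ of height $r$ for $(w,p)$ is within $A^{|\psi|+1}\eta$ of $V$ in the supremum norm. Let $(g,h)$ be orthogonal to $V$, with $|g|,|h|\le M$ and
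\[ \|\Delta\phi\|_{L^2(w)}\le\sigma\|\phi\|_\infty\qquad(\phi\in V). \]
If $0<\tau\le1/(4M)$ and $p_t\le1$ for $0\le t\le\tau$, then
\[ \D\big((w,p),(w_\tau,p_\tau)\big)\le C\left(\tau M\eta+\tau^2(\sigma+M\eta)^2+\tau^3M^3\right), \]
where $C$ depends only on $r$, $A$ and $d$.
\end{lem}

\begin{proof}
Let $f$ be $1$-Lipschitz, and sample all the models by thinning the same graph $G_0$. Delete from $G_0$ every edge lying on a cycle of length at most $4r+5$. The expected number of these edges is bounded in $n$, so this changes the expectations of $f$ by $O(1)$.

Let $b_v$ be the number of vertices within distance $2r+2$ of $v$. These vertices now induce a tree. The variable $b_v$ is stochastically dominated by the size, up to depth $2r+2$, of a branching process with offspring law $\textnormal{Bin}(n,d/n)$. Iterating its generating function shows that $\E\,C^{b_v}$ is bounded in $n$ for every fixed $C$. Each term below is attached to a vertex $v$, and we write $O^*(X)$ for a quantity of absolute value at most $C^{b_v}X$, with $C=C(r,A)$. There are $O(b_v)$ terms attached to $v$, so the sum of all such error terms has expected absolute value $O(nX)$.

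A nearest point of $V$ to a message has supremum norm at most $2$. Hence for messages $\psi,\psi'$ of height $r$ and size at most $b_v$, the hypotheses give
\begin{equation}\label{eq:small}
\begin{gathered}
\int g\psi\,dw=O^*(M\eta),\qquad \iint hp\,(\psi\otimes\psi')\,dw\,dw=O^*(M\eta),\\
\|\Delta\psi\|_{L^2(w)}=O^*(\sigma+M\eta).
\end{gathered}
\end{equation}

\emph{Local parameters.} Fix $G_0$, and call its vertices and edges \emph{sites}. Give each site $a$ its own parameter $t_a\in[0,\tau]$. A vertex $v$ draws its type from $w_{t_v}$, and an edge $e$ is kept according to $p_{t_e}$. Let $\Phi(\bt)$ be the resulting expectation of $f$, and let $\partial_a$ denote differentiation in $t_a$. We have to bound $\sum_a\partial_a\Phi(t\one)$.

Let $B$ be a set of vertices within distance $2r+1$ of $v$. Condition on the types outside $B$ and on the states of the edges not meeting $B$. The law of these data does not involve the parameters of the sites meeting $B$. The conditional probability of a pattern $\omega$ on the edges meeting $B$ is
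\[ Z_\omega=\int\prod_{e=ij\text{ meeting }B}p_{t_e}^{\omega_e}(x_i,x_j)\prod_{i\in B}dw_{t_i}(x_i). \]
There are at most $2^{b_v}$ patterns, their probabilities sum to $1$, and $f$ varies among them by at most $b_v$. So if $\partial$ is a linear combination of derivatives of positive order in the sites meeting $B$, then
\begin{equation}\label{eq:local}
|\partial\Phi(\bt)|\le b_v2^{b_v}\max|\partial Z_\omega(\bt)|,
\end{equation}
with the maximum taken over patterns and outside types. From \eqref{eq:path}, partial derivatives of $Z_\omega$ of order three are $O^*(M^3)$. By \eqref{eq:local}, so are those of $\Phi$ in these sites.

\emph{First order.} Write $a\sim a'$ if the sites $a$ and $a'$, possibly equal, lie on a common path with at most $r+1$ edges. Let $\bt^a$ be obtained from $t\one$ by setting $t_{a'}=0$ for all $a'\sim a$. We claim that $\partial_a\Phi(\bt^a)=O^*(M\eta)$. Take for $B$ the vertices within distance $r$ of $a$ (of its endpoints, if $a$ is an edge). If $a$ is a vertex, then $\partial_aZ_\omega(\bt^a)=\int g\psi\,dw$ for a message $\psi$ of height $r$ in the model $(w,p)$. Here the edges leaving $B$ are absorbed into the messages of height $0$. If $a$ is an edge, then in the same way
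\[ \partial_aZ_\omega(\bt^a)=\pm\iint p(x,y)\big(h(x,y)-g(x)-g(y)\big)\psi(x)\psi'(y)\,dw(x)\,dw(y). \]
The functions $\psi\,T^+\psi'$ and $\psi'\,T^+\psi$ are again messages of height $r$, so the claim follows from \eqref{eq:small} and \eqref{eq:local}. Expanding $\partial_a\Phi(\bt^a)$ by Taylor's theorem around $t\one$ now gives
\begin{equation}\label{eq:taylor}
\partial_a\Phi(t\one)=t\sum_{a'\sim a}\partial_a\partial_{a'}\Phi(t\one)+O^*(M\eta+t^2M^3).
\end{equation}

\emph{Second order.} Sum \eqref{eq:taylor} over $a$, and group the ordered pairs $a\sim a'$ by the shortest path containing both. Since $\partial_v^2\Phi=0$ for every vertex $v$,
\begin{equation}\label{eq:group}
\sum_{a\sim a'}\partial_a\partial_{a'}\Phi=\sum_{e=vv'}(\partial_v+\partial_e+\partial_{v'})^2\Phi+2\sum_P(\partial_v+\partial_e)(\partial_{v'}+\partial_{e'})\Phi .
\end{equation}
The last sum is over unoriented paths $P$ with between $2$ and $r+1$ edges, where $v,v'$ are the end vertices of $P$ and $e,e'$ are the corresponding end edges. To each term we apply \eqref{eq:local}, with $B$ the set of vertices within distance $r$ of the edge or path. At a price of $O^*(tM^3)$, we may evaluate the derivative of $Z_\omega$ at $\bt=0$.

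For a term of the first sum, this derivative is
\[ \frac{d^2}{dt^2}\Big|_{t=0}\iint p_t^{\omega_e}\,(\psi\otimes\psi')\,dw_t\,dw_t, \]
where $\psi,\psi'$ are fixed messages of height $r$. If $e$ is kept it vanishes, because the edge measure is linear in $t$. If $e$ is discarded it equals $2\int g\psi\,dw\int g\psi'\,dw=O^*(M^2\eta^2)$.

For a term of the second sum, integrate out $v$ and the branch behind it. This leaves a factor $T^\pm\psi$ at the neighbour of $v$ on $P$, where $\psi$ has height $r$. The operator $\partial_v+\partial_e$ replaces this factor by $\Delta\psi$ or by $\int g\psi\,dw-\Delta\psi$. Both have $L^2(w)$ norm $O^*(\sigma+M\eta)$. The same happens at the other end of $P$, and all remaining factors lie in $[0,1]$. By Cauchy--Schwarz, the derivative is $O^*((\sigma+M\eta)^2)$.

Combining these bounds with \eqref{eq:taylor} and \eqref{eq:group}, and averaging over $G_0$, we obtain
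\[ \E\left|\frac{d}{dt}\Phi(t\one)\right|\le Cn\left(M\eta+t(\sigma+M\eta)^2+t^2M^3\right) \]
uniformly in $f$. Integrate over $[0,\tau]$ and apply Proposition \ref{prop:dual}.
\end{proof}

Perturbing $N$ equal weights at random, with $p$ held fixed, would in general give $\sigma$ of order $N^{-1/2}$. The next lemma gains a second factor of about $N^{-1/2}$ by correcting each row of $p$ with a regularized least squares fit. Part (c) will keep the entries of $p$ from growing.

\begin{lem}\label{lem:dir}
Let $(w,p)$ be a finite model with $N$ types, and let $V\subseteq\R^S$ have dimension at most $m$, where $m\ge100$ and $m^5\le N$. Let $S_0\subseteq S$ have at least $3N/4$ elements, and let $\pi$ be a symmetric probability measure on $S^2$. Then there are a function $g$ supported on $S_0$ and a symmetric function $s$ on $S^2$ such that, with $h(x,y)=g(x)+g(y)+s(x,y)$:
\begin{enumerate}
\item[(a)] $\sum_xg(x)=0$, $\sum_xg(x)^2=N$, and $|s|\le\sqrt N$;
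\item[(b)] $(g,h)$ is orthogonal to $V$, and $\|\Delta\phi\|_{L^2(w)}\le m^5N^{-1}\|\phi\|_\infty$ for $\phi\in V$;
\item[(c)] for $(x,y)\sim\pi$ we have $\E\,s(x,y)=0$, $\E\,s(x,y)^2\le16/m^2$, $\E\,g(x)^2\le4$ and $\E\,g(x)g(y)\ge-1/m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S_1$ consist of the types in $S_0$ at which both $w$ and the marginal of $\pi$ are at most $4/N$. Then $|S_1|\ge N/4$. We look for $g$ in the Euclidean space $\R^{S_1}$, normalized by $\sum g(x)^2=N$. This already gives $\E\,g(x)^2\le4$.

The matrix $\pi|_{S_1\times S_1}$ has nonnegative trace and operator norm at most $4/N$. If $j$ of its eigenvalues are at least $-1/(mN)$, then $4j\ge(|S_1|-j)/m$, and so $j\ge N/(20m)$. We restrict $g$ to the span $W$ of the corresponding eigenvectors, where $\E\,g(x)g(y)\ge-1/m$.

By Auerbach's lemma, $V$ has a basis of functions of supremum norm $1$ in which every $\phi\in V$ has coefficients of absolute value at most $\|\phi\|_\infty$. Let $F(x)$ be the column vector of their values at $x$, so that $|F(x)|^2\le m$. Put $\gamma=m^5/N$ and define
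\begin{align*}
\Gamma_x&=\gamma I+\int p(x,z)F(z)F(z)^\top dw(z),\\
U(x)&=\Gamma_x^{-1/2}\int p(x,z)F(z)g(z)\,dw(z),\\
s(x,y)&=-F(y)^\top\Gamma_x^{-1/2}U(x)-F(x)^\top\Gamma_y^{-1/2}U(y).
\end{align*}
Thus $U$, $s$ and $h$ are linear in $g$. Substituting into the definition of $\Delta$ gives
\begin{equation}\label{eq:res}
\Delta F(x)=\gamma\Gamma_x^{-1/2}U(x)-RU(x),
\end{equation}
where $R$ is the operator on vector-valued $L^2(w)$ with matrix kernel $p(x,y)F(y)F(x)^\top\Gamma_y^{-1/2}$. Since $p^2\le p$, for every $x$ we have
\begin{equation}\label{eq:lev}
\int p(x,z)^2\,|\Gamma_x^{-1/2}F(z)|^2\,dw(z)\le\tr\left(\Gamma_x^{-1}(\Gamma_x-\gamma I)\right)\le m.
\end{equation}

We now use the following fact three times. A positive semidefinite form of trace at most $\theta$ is at most $\theta m^2/N$ times the squared norm, on a subspace of codimension at most $N/m^2$.

First, by \eqref{eq:lev} and the bound $w\le4/N$ on $S_1$, the form $g\mapsto\|U\|_{L^2(w)}^2$ on $\R^{S_1}$ has trace at most $4m/N$. So at most $N/m^2$ linear conditions on $g$ ensure that $\|U\|^2\le4m^3/N$.

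Second, by \eqref{eq:lev} and $|F|^2\le m$, we have $\tr(R^*R)\le m^2$. So at most $N/m^2$ linear conditions on $U$, and hence on $g$, ensure that $\|RU\|^2\le m^4\|U\|^2/N$. Then \eqref{eq:res} gives
\[ \|\Delta F\|\le\left(\sqrt\gamma+\frac{m^2}{\sqrt N}\right)\|U\|\le\frac{4m^4}{N}. \]
It follows that $\|\Delta\phi\|\le4m^{9/2}N^{-1}\|\phi\|_\infty\le m^5N^{-1}\|\phi\|_\infty$ for $\phi\in V$.

Third, for fixed $x$ and $y$, the squares of the coefficients of the linear form $g\mapsto F(y)^\top\Gamma_x^{-1/2}U(x)$ sum to at most
\[ \frac4N\,F(y)^\top\Gamma_x^{-1}(\Gamma_x-\gamma I)\Gamma_x^{-1}F(y)\le\frac{4m}{\gamma N}=\frac4{m^4}. \]
Hence $|s|\le4m^{-2}\sqrt N\le\sqrt N$, and the form $g\mapsto\E\,s(x,y)^2$ has trace at most $16/m^4$. So at most $N/m^2$ more conditions ensure that $\E\,s(x,y)^2\le16/m^2$.

The remaining requirements are orthogonality to $V$, $\sum g(x)=0$ and $\E\,s(x,y)=0$. These are at most $m^2+m+2$ homogeneous linear conditions. Since
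\[ \frac{3N}{m^2}+m^2+m+2<\frac N{20m}\le\dim W, \]
some nonzero $g\in W$ satisfies all our conditions, and we normalize it.
\end{proof}

The three lemmas now give the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:ub}]
It is enough to prove the bound $Cq^{-2+11\xi}$ for $0<\xi\le1/5$ and all large $q$. (For small $q$, take $\kappa'=0$ and increase $C$.) The main step is the following claim, in which $N$ is large in terms of $\xi$, and $m=\lfloor N^\xi\rfloor$.

\medskip
\emph{Every finite model $(w,p)$ with $N$ types and $p\le3/4$ is within distance $CN^{-2+11\xi}$ of a finite model $(w',p')$ with at most $3N/4$ types and $\max p'\le N^{314/m}\max p$.}
\medskip

We may assume that $p$ is not identically zero. Call a type \emph{alive} if its weight exceeds $N^{-3}$. As long as at least $3N/4$ types are alive, perform the following step. Choose $V$ for the current model by Lemma \ref{lem:dim}, with $\beta=8/\xi$. Choose $(g,h)$ by Lemma \ref{lem:dir}, with $S_0$ the set of living types and $\pi(x,y)$ proportional to $p(x,y)^m$. Then follow the path \eqref{eq:path} for time $\tau=N^{-4}$.

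We first bound the number of steps. Consider $\sum\log w(x)$, summed over the types which were alive at the start. A type is not moved once it is dead, so these weights stay above $N^{-3}/2$, and the sum stays in $[-4N\log N,0]$. By (a), each step changes it by
\[ \sum_x\log(1+\tau g(x))\le\sum_x\left(\tau g(x)-\frac{\tau^2g(x)^2}{3}\right)=-\frac{\tau^2N}3. \]
So there are at most $12\tau^{-2}\log N$ steps.

Next we control the entries. During a step, with $s=s(x,y)$, the entry $p(x,y)$ is multiplied by
\[ 1+ts-t^2\big(g(x)g(y)+s\,(g(x)+g(y))\big)+O(t^3N^{3/2}). \]
The $m$th power of this factor is
\[ 1+mts+t^2\left(\binom m2s^2-mg(x)g(y)-ms\,(g(x)+g(y))\right)+O(m^3t^3N^{3/2}). \]
By (c) and Cauchy--Schwarz, its average under $\pi$ is at most $1+(8+1+16+o(1))t^2$. Hence $\sum_{x,y}p(x,y)^m$ grows by a factor of at most $1+26\tau^2$ during each step, and by at most $N^{312}$ in total. So $\max p$ never exceeds $N^{314/m}$ times its initial value. In particular, by induction on the steps, $p_t\le1$ throughout and the lemmas continue to apply.

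For the cost, apply Lemma \ref{lem:cost} with $M=3\sqrt N$, $\eta=m^{-\beta}=O(N^{-8})$ and $\sigma=m^5/N$. Each step moves the model by at most
\[ C\tau^2\left(N^{-7/2}+m^{10}N^{-2}+N^{-5/2}\right), \]
so all the steps together move it by $O(m^{10}N^{-2}\log N)$. When we stop, more than $N/4$ types are dead, and their total weight is at most $N^{-2}$. Transfer this weight to a living type and discard them. By \eqref{eq:tv} this costs at most $dN^{-2}$, which proves the claim.

Now let $\kappa\le b$. By \eqref{eq:l1} and the density of step functions in $L^1$, it is within $q^{-2}$ of a finite model with $p\le1/2$. Apply the claim repeatedly until at most $q$ types remain. The numbers $N_1,N_2,\ldots$ of types at which it is applied exceed $q$ and satisfy $N_{i+1}\le3N_i/4$. Therefore $\sum_iN_i^{-\xi}\log N_i\to0$ as $q\to\infty$, uniformly in $N_1$, and for large $q$ the condition $p\le3/4$ is maintained. The total distance is at most
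\[ q^{-2}+C\sum_iN_i^{-2+11\xi}=O(q^{-2+11\xi}). \qedhere \]
\end{proof}

For the lower bound we build a kernel containing a copy of each hypercube $\{0,1\}^k$, together with auxiliary types that let small trees read off the coordinates. A vertex meets a cube edge with probability roughly $2^{-k}$. Trees containing two such edges have frequency roughly $4^{-k}$, and they certify that every point of the cube has a neighbour in every direction.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Constants in this proof depend only on $b$.

\emph{The kernel.} We use countably many types and begin by specifying the tilted measure $u$. Let $\theta=e^{-b}/10$. The types are
\begin{itemize}
\item \emph{anchors} $a_1,a_2,\ldots$, with $u(a_i)=\theta i^{-2}$;
\item the points of disjoint cubes $X_k=\{0,1\}^k$ for $k\ge1$, each point of $X_k$ having mass $\theta k^{-2}2^{-k}$;
\item one further type $z$, with $u(z)=6\theta$.
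\end{itemize}
The types other than $z$ have total mass less than $4\theta$. Among them, let $\kappa$ equal $b$ on the following unordered pairs and $0$ elsewhere:
\begin{itemize}
\item $a_i$ and $a_{\lfloor i/2\rfloor}$ for $i\ge2$, so that the anchors form a binary tree;
\item two points of the same cube which differ in exactly one coordinate;
\item $x\in X_k$ and $a_{2k}$;
\item $x\in X_k$ and $a_{2i-1}$, whenever $i\le k$ and $x_i=1$.
\end{itemize}
Colour each $a_i$ with $i\ge2$ by the parity of $i$ and by its depth modulo $3$. Use one new colour for $a_1$, and another for all cube points. Assign distinct numbers in $[4b\theta,5b\theta]$ to the colours. For $x\ne z$, choose $\kappa(x,z)=\kappa(z,x)\in[0,b]$ so that $\int\kappa(x,y)\,du(y)$ is the number assigned to the colour of $x$. Finally let $\kappa(z,z)=b$, so that at $x=z$ this integral is at least $6b\theta$.

To realize $u$ as a tilted measure, start from $w=0$ and iterate
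\[ w(x)\leftarrow u(x)\exp\Big(\sum_y\kappa(x,y)w(y)\Big). \]
The iterates increase, and they have total mass at most $1$ because $u$ has mass at most $e^{-b}$. Their limit satisfies $u=e^{-\lambda}w$. Put the missing mass on a new type whose row in $\kappa$ is zero. Representing types by intervals gives our kernel on $[0,1]$.

\emph{Tree polynomials.} In any model, a rooted tree defines a function of the type of the root: multiply $\kappa$ over the edges and integrate the other types against the tilted measure. A \emph{tree polynomial} $P$ is a formal linear combination of rooted trees. Its degree is the largest number of edges in one of them, and $\|P\|$ is the sum of the absolute values of the coefficients. Gluing trees at the root multiplies the functions. Attaching a new root applies the operator $\mathsf TP(x)=\int\kappa(x,y)P(y)\,du(y)$. Degrees are subadditive and norms submultiplicative under products, while $\mathsf T$ adds one to the degree and preserves the norm.

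Let $\kappa'$ be a $q$-block model with tilted measure $u'$, let $\epsilon=\D(\kappa,\kappa')$, and choose $k$ with $2q\le2^k<4q$. Call $P$ \emph{cheap} if its degree is $O(\log k)$ and $\|P\|\le\exp(O(\log^2k))$. By Proposition \ref{prop:trees}, there is $K=\exp(O(\log^2k))$ such that all the cheap polynomials used below satisfy
\begin{equation}\label{eq:cheap}
\left|\int P\,du-\int P\,du'\right|\le K\epsilon,
\end{equation}
where each integrand is evaluated in its own model.

In the model $\kappa$, the function $\mathsf T1$ takes finitely many values, and each colour class is one of its level sets. By Lagrange interpolation, the indicator of each colour is given by a fixed tree polynomial. This gives the indicator $I_1$ of $a_1$. For $i\ge2$ and $j=\lfloor i/2\rfloor$, the anchor $a_i$ is the only neighbour of $a_j$ with its colour. So its indicator $I_i$ is the indicator of that colour times $\mathsf TI_j/(b\,u(a_j))$. For $i\le2k$ this recursion has $O(\log k)$ stages, each adding $O(1)$ to the degree and multiplying the norm by $O(k^2)$. Hence $I_i$ is cheap. So are
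\[ Y_i=\frac{\mathsf TI_{2i-1}}{b\,u(a_{2i-1})}\quad(1\le i\le k)\qquad\text{and}\qquad \chi=I_{\textnormal{cube}}\,\frac{\mathsf TI_{2k}}{b\,u(a_{2k})}, \]
where $I_{\textnormal{cube}}$ is the indicator of the cube colour. In the model $\kappa$, the function $\chi$ is the indicator of $X_k$, and $Y_i(x)=x_i$ on $X_k$.

\emph{Three identities.} In either model, let $\nu$ be the tilted measure multiplied by $\chi^2$. With $\alpha=b\theta k^{-2}2^{-k}\le1$, define
\begin{align*}
J_i(x,y)&=\alpha^{-1}\kappa(x,y)\,(Y_i(x)-Y_i(y))^2\,\nu(x)\nu(y),\\
r_i(x)&=\alpha^{-1}\sum_y\kappa(x,y)\,(Y_i(x)-Y_i(y))^2\,\nu(y),\\
Q_i(x,y)&=(Y_i(x)+Y_i(y)-1)^2+\sum_{j\ne i}(Y_j(x)-Y_j(y))^2+\sum_jY_j(x)^2(1-Y_j(x))^2,
\end{align*}
using $\kappa'$ in place of $\kappa$ in the block model. Then $J_i$ is a nonnegative symmetric measure with marginals $r_i\nu$. In the model $\kappa$, it is supported on the pairs in $X_k$ which differ only in coordinate $i$, and $r_i=1$ on $X_k$. So in that model
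\[ \sum_x\nu(x)=\theta k^{-2},\qquad \alpha\sum_{x,y}J_i(x,y)Q_i(x,y)=0,\qquad \alpha^2\sum_x(r_i(x)-1)^2\nu(x)=0. \]
Each left-hand side is the integral of a cheap polynomial. For the second, expand into $O(k)$ terms of the form $\int P\cdot\mathsf TP'\,du$. For the third, note that $\alpha r_i=Y_i^2\,\mathsf T(\chi^2)-2Y_i\,\mathsf T(\chi^2Y_i)+\mathsf T(\chi^2Y_i^2)$.

From now on we work in the block model. Put $\eta=K\epsilon/\alpha^2$, and let $M$ be the total mass of $\nu$. By \eqref{eq:cheap},
\begin{equation}\label{eq:three}
|M-\theta k^{-2}|\le\eta,\qquad\sum J_iQ_i\le\eta,\qquad\sum(r_i-1)^2\nu\le\eta .
\end{equation}
Suppose that $\eta\le10^{-3}\theta k^{-4}$. Then $M\ge\theta k^{-2}/2$, and so $\eta\le M/(500k^2)$.

\emph{Rounding to the cube.} Send each block $x$ to the point $\bar x\in\{0,1\}^k$ whose $j$th coordinate is $1$ exactly when $Y_j(x)\ge1/2$. Let $\bar\nu$ be the image of $\nu$. If $Q_i(x,y)<1/100$, then each $Y_j(x)$ is within $1/5$ of $\bar x_j$, and it follows that $\bar y$ is $\bar x$ with its $i$th coordinate flipped. By \eqref{eq:three}, the remaining pairs have $J_i$-mass at most $100\eta$. By \eqref{eq:three} and Cauchy--Schwarz, the marginals of $J_i$ are within $\sqrt{M\eta}$ of $\nu$ in $\ell^1$. So flipping the $i$th coordinate moves $\bar\nu$ in $\ell^1$ by at most
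\[ 2\sqrt{M\eta}+200\eta\le\frac M{2k}. \]
Every translate of $\bar\nu$ in the cube is therefore within $M/2$ of $\bar\nu$. The same holds for the average of the translates, which is the uniform measure of mass $M$. But $\bar\nu$ is supported on at most $q\le2^{k-1}$ points, so its $\ell^1$ distance from that measure is at least $M$.

This contradiction shows that $\eta>10^{-3}\theta k^{-4}$, that is,
\[ \epsilon>\frac{10^{-3}\theta\alpha^2}{k^4K}\ge4^{-k}\exp\left(-O(\log^2k)\right)\ge q^{-2}\exp\left(-C(\log\log q)^2\right). \qedhere \]
\end{proof}

\section{Concluding remarks}
The two theorems meet even though they use very different test functions. The upper bound controls all Lipschitz functions, including global ones such as the minimum bisection. The lower bound only counts tree components with $O(\log\log q)$ vertices, and it holds for arbitrarily small $b$. So in the worst case, a giant component and detectable communities cost no more blocks than a subcritical graph does, up to a factor $\epsilon^{-o(1)}$.

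We have determined the exponent but not the lower-order factor, and it would be interesting to know whether the worst-case error is $\Theta(q^{-2})$. The loss in Theorem \ref{thm:ub} comes mainly from the dimension of the space $V$. Our bound is also asymptotic: we let $n\to\infty$ with $\kappa$ and $q$ fixed, and we have not estimated how large $n$ must be.

Finally, the lower bound depends on the zeros of $\kappa$, since these are what make the integral of a square vanish. The walk in the upper bound respects such constraints automatically, because it changes entries multiplicatively. For kernels bounded away from zero this particular obstruction is absent, and Theorem \ref{thm:lb} does not rule out a faster rate.

\end{document}
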